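# A Deterministic Pair of Orthonormal Bases that Separates Bursts of Linear Total Length from Arbitrary $m^{1-\varepsilon}$-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deterministic restricted isometry results for a union of two orthonormal bases of $\mathbb C^m$ usually require the product of the two support sizes to be smaller than $m$. We show that a coarse structure in one of the two supports allows this product to be as large as $m^{2-\varepsilon}$. For all fixed $\delta,\varepsilon\in(0,1)$ and every large power of two $m$, we construct in deterministic polynomial time a unitary matrix $\mathbf U$ such that $[\mathbf I\mid\mathbf U]$ has restricted isometry constant at most $\delta$ on the following signals. One part is supported on at most $m^c$ intervals of total length at most $cm$, where $c=c(\delta,\varepsilon)>0$. The other part is supported on such a set together with any $m^{1-\varepsilon}$ further positions. We also construct unions of any fixed number of orthonormal bases that have the block restricted isometry property for a constant fraction of the blocks, with block length polynomial in the number of blocks. The main tool is a way to remove the random seed from a family of unitary matrices while preserving unitarity.

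**Index Terms**—deterministic compressive sampling, restricted isometry property, structured sparsity, uncertainty principles

## I. INTRODUCTION

In *compressive sampling* one wants to determine a vector $\mathbf x\in\mathbb C^N$ from $m<N$ measurements $\mathbf y=\Phi\mathbf x$, knowing that its support is small or belongs to some prescribed family. The standard sufficient condition for stable recovery is the *restricted isometry property* (RIP) [2], [3].

**Definition 1:** Let $\Gamma$ be a family of subsets of $\{1,\dots,N\}$. A matrix $\Phi\in\mathbb C^{m\times N}$ has the $(\Gamma,\delta)$-RIP if

$$(1-\delta)\|\mathbf x\|^2\le\|\Phi\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$$

whenever $\operatorname{supp}(\mathbf x)$ is contained in a member of $\Gamma$.

When $N/m$ is fixed, random matrices have this property for all supports of size proportional to $m$. For deterministic matrices, Bourgain et al. [4] first passed the size $m^{1/2}$, and Kümmerle and Mixon [5] recently reached $m^{2/3-o(1)}$.

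The separation of a signal from interference leads to matrices $\Phi=[\mathbf I\mid\mathbf U]$ with $\mathbf U$ unitary, and the matrices in [4], [5] are not of this form. A support is now a pair $(A,B)$, and its isometry constant is the norm of the submatrix $\mathbf U_{A,B}$. The classical estimate [6], [7] is

$$\|\mathbf U_{A,B}\|\le\sqrt{|A||B|}\,\max_{a,b}|u_{a,b}|. \tag{1}$$

It gives no information once $|A||B|\ge m$.

Kaplan, Pohl and Boche [1] proposed to pass the square root bottleneck by imposing partial structure on the support, with interference between time slots as the application. They treat a circulant $\mathbf U$ built from the Legendre symbol, for sizes near $|A|=m^{9/40}$ and $|B|=m^{29/40}$. These sizes still satisfy $|A||B|<m$.

The bottleneck also appears for block structure. If each basis is divided into $n$ blocks, block coherence certifies $O(\sqrt n)$ active blocks [8]. Kronecker products of the matrices in [5] with an identity allow $n^{2/3-o(1)}$ blocks, where $n$ is the number of rows divided by the block length. Iverson and Miller [9] exceed the block coherence bound by a constant factor, with $N/m$ tending to one.

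This paper shows that partial structure suffices for supports of linear size. Call a set a *$c$-burst set* if it is a union of at most $m^c$ intervals and has at most $cm$ elements. For fixed $\delta,\varepsilon$, a suitable $c>0$ and all large powers of two $m$, Theorem 9 gives a deterministic unitary matrix with $\|\mathbf U_{A,B}\|\le\delta$ in each of the following cases.

1. Both $A$ and $B$ are $c$-burst sets.
2. One of them is a $c$-burst set and the other is an arbitrary set of size at most $m^{1-\varepsilon}$.
3. Both are arbitrary and $|A||B|\le m^{1-\varepsilon}$.

The sizes in the first case have the optimal order. In the second they are optimal up to a factor $O(m^\varepsilon)$ on the unstructured side. For small $\varepsilon$, the third case contains the sizes treated in [1]. Theorem 10 gives block RIP for a constant fraction of the blocks in a union of any fixed number of bases, provided the blocks have length polynomial in $n$. To our knowledge, the literature contains no polynomial time construction for the first two cases or for Theorem 10. We do not improve on (1) when both supports are unstructured, and our constants are far too small for practical use.

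Several ingredients have precedents. Indyk [10] combined mutually unbiased bases with extractors to construct Euclidean embeddings. Fawzi, Hayden and Sen [11] turned this into uncertainty relations that hold on average over a family of bases, and our Lemma 7 follows their pattern. Small random components inside a combinatorial construction were used for Euclidean sections in [12]. The new steps are Proposition 1 and the product (10). They turn statements about most members of a family into statements about fixed unitary matrices.

## II. PRELIMINARIES AND RELEVANT RESULTS

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or the operator norm. All tensor factors have dimension a power of two. When convenient, $[n]$ is identified with the field $\mathbb F_n$ of characteristic two. The coordinate projection onto a set $A$ is $\mathbf P_A$, and $\mathbf P_p=\mathbf P_{\{p\}}$. An operator defined on some factors of a tensor product acts as the identity on the others. The standard unit vectors are $\mathbf e_i$, and $\preceq$ is the semidefinite order.

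A family of matrices is *explicit* if a deterministic algorithm computes it in time polynomial in the dimension. All entries below lie in $\mathbb Q(\mathrm i,\sqrt2)$ and are computed exactly. Implied constants, including those in exponents, may depend on the parameters that are held fixed.

*Mutually unbiased bases:* If $K$ is a power of two, there are explicit unitary $K\times K$ matrices $\mathbf M_1,\dots,\mathbf M_K$ such that all entries of $\mathbf M_r^*\mathbf M_s$ have modulus $K^{-1/2}$ whenever $r\ne s$ [13]. We write $\mathbf H_K$ for the normalized Walsh–Hadamard matrix.

*Samplers:* We consider families of maps $g_\alpha:[D]\to\mathbb F_n$ indexed by *seeds* $\alpha\in[K]$.

**Definition 2:** Such a family is a *$(\tau,\kappa)$-sampler* if, for every $A\subset\mathbb F_n$ with $|A|\le\tau n/2$ and every $u\in[D]$, at most $\kappa$ seeds satisfy

$$\big|\{u'\in[D]:g_\alpha(u')+g_\alpha(u)\in A\}\big|>\tau D.$$

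The following is a special case of the extractor theorem of Guruswami, Umans and Vadhan [14].

**Theorem 1:** There is an absolute integer constant $a$ with the following property. For all $\ell\ge1$ and $0<\eta<1$ there is a polynomial time computable map $\{0,1\}^{10\ell}\times[D]\to\{0,1\}^\ell$, where $D\le(10\ell/\eta)^a$ is a power of two. If its arguments are independent, the first is uniform on a set of size at least $2^{2\ell}$, and the second is uniform, then its value is within total variation distance $\eta$ of uniform.

Part (a) of the next lemma is the usual passage from extractors to samplers [15].

**Lemma 2:** Fix $0<\tau<1$ and an integer $t\ge1$.

(a) There is an explicit family with $K=n^{10}$ and $D=O((\log n)^a)$ such that, for every $A$ with $|A|\le\tau n/2$, all but at most $n^3$ seeds satisfy

$$\big|\{u:p+g_\alpha(u)\in A\}\big|\le\tau D\quad\text{for all }p\in\mathbb F_n. \tag{2}$$

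In particular, it is a $(\tau,n^3)$-sampler.

(b) For every $D\le n$ there is an explicit $(\tau,\kappa)$-sampler with $K=n^{2t+1}$ and $\kappa=O(KD^{-t})$.

*Proof:* For (a), use Theorem 1 with $2^\ell=n$ and $\eta=\tau/2$, taking $\alpha$ as the first argument. Suppose the inequality in (2) failed for some $p$ and $n^2$ seeds. On these seeds the output would lie in $A+p$ with probability greater than $\tau$, a contradiction. A union bound over $p$ gives the claim.

For (b), let $\alpha$ range over the polynomials of degree at most $2t$, and let $g_\alpha$ list their values at $D$ distinct points. For fixed $u$, the variables $g_\alpha(u')+g_\alpha(u)$ with $u'\ne u$ are uniform and $2t$-wise independent. The number of them in $A$ has mean at most $\tau D/2$ and central moment of order $2t$ at most $O(D^t)$. The claim follows from Markov's inequality if $D\ge4/\tau$, and it is trivial otherwise. ■

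*Random matrices:* Two known estimates will show that a certain exhaustive search succeeds. The first is due to Haagerup and Thorbjørnsen [16]; see also [17].

**Theorem 3:** Let $\mathbf A_l$ be finitely many $k\times k$ matrices with $\sum_l\mathbf A_l^*\mathbf A_l\preceq\tau\mathbf I$ and $\sum_l\mathbf A_l\mathbf A_l^*\preceq\tau\mathbf I$. Let $\mathbf G_l$ be independent $b\times b$ matrices with independent centered complex Gaussian entries of variance $1/b$. Then, with an absolute constant $C_0$,

$$\mathbb E\Big\|\sum_l\mathbf A_l\otimes\mathbf G_l\Big\|\le C_0\sqrt\tau\,\Big(1+\sqrt{(\log k)/b}\Big).$$

**Theorem 4 ([18, Ch. 5]):** Let $\mathbf Y$ be a Haar distributed unitary $k\times k$ matrix, and let $f$ be 1-Lipschitz in the Frobenius norm. Then $\Pr[f(\mathbf Y)>\mathbb Ef(\mathbf Y)+\lambda]\le2\exp(-c_0k\lambda^2)$ for all $\lambda>0$, with an absolute constant $c_0>0$.

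## III. CONSTRUCTION OF THE SENSING MATRIX

We first construct bases that are almost orthogonal to each other on block supports. We then construct a family that spreads arbitrary supports on average, and finally we combine the two.

### A. Systems of bases

We view $\mathbb C^n\otimes\mathbb C^d$ as $n$ *slots* of length $d$. For $A\subset[n]$, the projection $\mathbf P_A$ selects the slots in $A$.

**Definition 3:** An *$(R,\sigma)$-system* on $n$ slots consists of unitary matrices $\mathbf V_1,\dots,\mathbf V_R$ on $\mathbb C^n\otimes\mathbb C^d$ such that

$$\|\mathbf P_A\mathbf V_r^*\mathbf V_s\mathbf P_A\|\le1/R\quad\text{for all }r\ne s\text{ and all }|A|\le\sigma n.$$

By (1), any $R$ mutually unbiased bases of $\mathbb C^K$ form an $(R,1/(R\sqrt K))$-system with slot length one.

**Lemma 5:** For an $(R,\sigma)$-system and $|A|\le\sigma n$, the matrix $[\mathbf V_1\mathbf P_A\mid\cdots\mid\mathbf V_R\mathbf P_A]$ has norm at most $\sqrt2$. Equivalently, $\sum_r\mathbf V_r\mathbf P_A\mathbf V_r^*\preceq2\mathbf I$.

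*Proof:* The Gram matrix has $R\times R$ blocks. Their norms are at most $1$ on the diagonal and at most $1/R$ elsewhere. ■

### B. A small component

Given $\tau$, call $E\subset[D]\times[D]$ *thin* if $|\{u:(u,v)\in E\}|\le\tau D$ for every $v$. Call it *narrow* if $E\subset E_1\times[D]$ for a set $E_1$ with $|E_1|\le\tau D$. For unitary matrices $\mathbf Y_1,\dots,\mathbf Y_R$ on $\mathbb C^D\otimes\mathbb C^b$, consider the condition

$$\|\mathbf P_E(\mathbf Y_r^*\otimes\mathbf Y_s)\mathbf P_E\|\le1/L\quad\text{for all }r\ne s, \tag{3}$$

where $\mathbf P_E$ acts on the two factors $\mathbb C^D$.

**Lemma 6:** Fix $R$ and $L$. There is $\tau>0$ such that, for every power of two $D$, unitary matrices with $b=O(D)$ that satisfy (3) for all thin $E$ can be found in time $2^{O(D^5)}$.

*Proof:* Fix a thin set $E$ and a unitary matrix $\mathbf Y'$. Put $f(\mathbf Y)=\|\mathbf P_E(\mathbf Y\otimes\mathbf Y')\mathbf P_E\|$. Let $\mathbf F_u$ project onto the slots $\{v:(u,v)\in E\}$, so that $\sum_u\mathbf F_u\preceq\tau D\,\mathbf I$.

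Let $\mathbf G$ be a complex Gaussian matrix of size $Db$ with entries of variance $1/(Db)$. Splitting it into $b\times b$ blocks shows that $f(\mathbf G)$ is the norm in Theorem 3, with $k=D^2b$ and coefficients

$$\mathbf A_{u,u'}=D^{-1/2}\,\mathbf e_u\mathbf e_{u'}^*\otimes\mathbf F_u\mathbf Y'\mathbf F_{u'}.$$

Both hypotheses of that theorem follow from the bound on $\sum_u\mathbf F_u$. Hence $\mathbb Ef(\mathbf G)\le2C_0\sqrt\tau$ if $b\ge\log(D^2b)$.

We pass to unitary matrices by the comparison argument of [19]. In the polar decomposition $\mathbf G=\mathbf Y|\mathbf G|$, the factor $\mathbf Y$ is Haar distributed and independent of $|\mathbf G|$, and $\mathbb E|\mathbf G|=\gamma\mathbf I$ for a scalar $\gamma$. The expected normalized traces of $|\mathbf G|^2$ and $|\mathbf G|^4$ are $1$ and $2$, so Hölder's inequality gives $\gamma\ge2^{-1/2}$. Since $f$ is a seminorm, Jensen's inequality gives $\mathbb Ef(\mathbf Y)\le2\sqrt2\,C_0\sqrt\tau$. Choose $\tau$ so that this is at most $1/(4L)$.

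Now draw $\mathbf Y_1,\dots,\mathbf Y_R$ independently from the Haar measure. By Theorem 4, the probability that the left side of (3) exceeds $1/(2L)$ for some $r\neq s$ and some thin $E$ is at most

$$2R^2\,2^{D^2}\exp\!\big(-c_0Db/(16L^2)\big).$$

This is less than one when $b/D$ is a large constant.

It remains to discretize. After multiplication by a phase, which does not affect (3), a unitary matrix of size $Db$ has its spectrum at distance $\Omega(1/(Db))$ from $-1$. It is then the Cayley transform of a skew-Hermitian matrix of norm $O(Db)$. The Cayley transform is 2-Lipschitz. Rounding the skew-Hermitian matrix therefore gives a list of $2^{O(D^4\log(2D))}$ exactly unitary matrices over $\mathbb Q(\mathrm i)$ that approximates every unitary matrix within $1/(4L)$, up to a phase. Some $R$-tuple from this list satisfies (3). We find it by testing all tuples against all thin sets. ■

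### C. Removing the seed

A sampler distributes the small component over $n$ slots, but for any given support some seeds fail. We give each of the $R$ bases its own seed, stored in an additional tensor factor and read in one of $L$ different bases. The next proposition shows that the failures then have a small total effect.

**Proposition 1:** Let $L\ge9R^2$ be a power of two. Suppose we are given

- a $(\tau,\kappa)$-sampler $g_\alpha:[D]\to\mathbb F_n$, $\alpha\in[K]$;
- an $(L,D\kappa/K)$-system $\mathbf T_1,\dots,\mathbf T_L$ on $K$ slots of length $d'$;
- unitary matrices $\mathbf Y_1,\dots,\mathbf Y_R$ on $\mathbb C^D\otimes\mathbb C^b$.

If (3) holds for all thin sets, one can compute in polynomial time an $(R,\tau/2)$-system on $n$ slots of length $L(DbKd')^R$. If (3) holds for all narrow sets, the same construction gives an $(R,\tau/(2D))$-system.

*Proof:* We work in

$$\mathbb C^n\otimes\mathcal G_1\otimes\cdots\otimes\mathcal G_R\otimes\mathcal K_1\otimes\cdots\otimes\mathcal K_R\otimes\mathbb C^L,$$

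where $\mathcal G_r=\mathbb C^D\otimes\mathbb C^b$ and $\mathcal K_r=\mathbb C^K\otimes\mathbb C^{d'}$. Let $\mathbf Y_r$ act on $\mathcal G_r$. Let $\mathbf S_{r,\alpha}$ be the involution $(p,u)\mapsto(p+g_\alpha(u),u)$, where $p$ indexes $\mathbb C^n$ and $u$ is the slot index in $\mathcal G_r$. For $\Omega\subset[K]$, let $\Pi^{r,i}_\Omega=\mathbf T_i\mathbf P_\Omega\mathbf T_i^*$ act on $\mathcal K_r$. Using mutually unbiased bases $\mathbf M_r$ of $\mathbb C^L$, define the unitary matrices

$$\mathbf Z_{r,\alpha}=\mathbf S_{r,\alpha}\mathbf Y_r\mathbf S_{r,\alpha},\qquad
\mathbf V_r=\sum_{i=1}^L\sum_{\alpha=1}^K\mathbf Z_{r,\alpha}\otimes\Pi^{r,i}_\alpha\otimes\mathbf M_r\mathbf e_i\mathbf e_i^*.$$

Fix $r\ne s$ and a set $A$ of the allowed size. Put $\mathbf C_{\alpha\beta}=\mathbf P_A\mathbf Z_{r,\alpha}^*\mathbf Z_{s,\beta}\mathbf P_A$.

*Step 1: Fixed seeds.* The matrix $\mathbf S_{r,\alpha}$ commutes with $\mathbf S_{s,\beta}$ and with $\mathbf Y_s$, and the same holds with $r$ and $s$ exchanged. With $\mathbf S=\mathbf S_{r,\alpha}\mathbf S_{s,\beta}$ we obtain

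$$\mathbf C_{\alpha\beta}=\mathbf S\Big(\sum_{z\in\mathbb F_n}\mathbf P_z\otimes\mathbf P_{E(z)}(\mathbf Y_r^*\otimes\mathbf Y_s)\mathbf P_{E(z)}\Big)\mathbf S, \tag{4}$$

where $E(z)=\{(u,v):z+g_\alpha(u)+g_\beta(v)\in A\}$.

Call an index triple $\omega=(p,u,v)$ *bad for $(\alpha,\beta)$* if the summand in (4) with $z=p+g_\alpha(u)+g_\beta(v)$ has norm greater than $1/L$. Let $\mathbf Q_{\alpha\beta}$ be the coordinate projection onto the bad triples. By (4), it commutes with $\mathbf C_{\alpha\beta}$, and

$$\|\mathbf C_{\alpha\beta}(\mathbf I-\mathbf Q_{\alpha\beta})\|\le1/L. \tag{5}$$

*Step 2: Counting seeds.* Fix $\omega=(p,u,v)$ and $\beta$. We claim that $\omega$ is bad for at most $D\kappa$ values of $\alpha$. The sets

$$A_{v'}=A+p+g_\beta(v)+g_\beta(v'),\qquad v'\in[D],$$

do not depend on $\alpha$. For $z$ as above, $(u',v')\in E(z)$ holds exactly when $g_\alpha(u')+g_\alpha(u)\in A_{v'}$.

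If $E(z)$ is not thin, then $\alpha$ is one of the at most $\kappa$ exceptional seeds of Definition 2 for one of the $D$ sets $A_{v'}$. This proves the claim under the first hypothesis. If $E(z)$ is not narrow, then $\alpha$ is exceptional for $\bigcup_{v'}A_{v'}$. Under the second hypothesis this union has at most $D|A|\le\tau n/2$ elements, so the claim holds again.

Taking adjoints exchanges $(r,\alpha)$ with $(s,\beta)$. Hence, for fixed $\omega$ and $\alpha$, there are also at most $D\kappa$ bad values of $\beta$.

*Step 3: Summation.* For $i,j\in[L]$, put

$$\mathbf C^{ij}=\sum_{\alpha,\beta}\mathbf C_{\alpha\beta}\otimes\Pi^{r,i}_\alpha\otimes\Pi^{s,j}_\beta,\qquad
\mathbf Q^{ij}=\sum_{\alpha,\beta}\mathbf Q_{\alpha\beta}\otimes\Pi^{r,i}_\alpha\otimes\Pi^{s,j}_\beta.$$

These are orthogonal direct sums. Thus $\mathbf Q^{ij}$ is a projection that commutes with the contraction $\mathbf C^{ij}$, and (5) gives

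$$|\langle\mathbf y,\mathbf C^{ij}\mathbf x\rangle|\le L^{-1}\|\mathbf y\|\|\mathbf x\|+\|\mathbf Q^{ij}\mathbf y\|\,\|\mathbf Q^{ij}\mathbf x\|. \tag{6}$$

Let $\Omega(\omega,\beta)$ be the set of seeds $\alpha$ counted in Step 2. For each $j$, Lemma 5 yields

$$\sum_i\mathbf Q^{ij}=\sum_{\omega,\beta}\mathbf P_\omega\otimes\Big(\sum_i\Pi^{r,i}_{\Omega(\omega,\beta)}\Big)\otimes\Pi^{s,j}_\beta\preceq2\mathbf I.$$

In the same way, $\sum_j\mathbf Q^{ij}\preceq2\mathbf I$ for each $i$.

Finally, $\mathbf P_A\mathbf V_r^*\mathbf V_s\mathbf P_A=\sum_{i,j}(\mathbf M_r^*\mathbf M_s)_{ij}\,\mathbf C^{ij}\otimes\mathbf e_i\mathbf e_j^*$. Take unit vectors $\mathbf x=\sum_j\mathbf x_j\otimes\mathbf e_j$ and $\mathbf y=\sum_i\mathbf y_i\otimes\mathbf e_i$. By (6) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
|\langle\mathbf y,\mathbf P_A\mathbf V_r^*\mathbf V_s\mathbf P_A\mathbf x\rangle|
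&\le\frac1{\sqrt L}\Big[1+\Big(\sum_{i,j}\|\mathbf Q^{ij}\mathbf y_i\|^2\Big)^{1/2}\Big(\sum_{i,j}\|\mathbf Q^{ij}\mathbf x_j\|^2\Big)^{1/2}\Big]\\
&\le\frac3{\sqrt L}\le\frac1R.\qquad■
\end{aligned}$$

We apply this three times. The first application reaches constant density but is slow, the second is fast but loses a polylogarithmic factor, and the third has neither defect.

**Proposition 2:** For every $R\ge2$ there are $\sigma>0$ and $C$ such that, for every power of two $n$, an $(R,\sigma)$-system on $n$ slots of length at most $n^C$ can be computed in time $n^{O(1)}$.

*Proof:* In each round, $R$ is an arbitrary constant and $L\ge9R^2$ is a fixed power of two. We may assume that $n$ is large, because the condition in Definition 3 is empty when $\sigma n<1$.

*Round 1.* Take $\tau$ from Lemma 6, the sampler of Lemma 2(a), and the matrices $\mathbf Y_r$ of Lemma 6. Let $\mathbf T_1,\dots,\mathbf T_L$ be mutually unbiased bases. They qualify because $D\kappa=Dn^3\le\sqrt K/L$. Proposition 1 gives an $(R,\sigma_1(R))$-system with $\sigma_1(R)>0$ independent of $n$. Its slot length is $n^{O(1)}$, and the running time is $\exp((\log n)^{O(1)})$.

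*Round 2.* Take $\tau=\sigma_1(L)$, the corresponding sampler of Lemma 2(a), and again mutually unbiased bases. Use Round 1 to compute an $(L,\tau)$-system $\mathbf V'_1,\dots,\mathbf V'_L$ on $D$ slots. Since $D=O((\log n)^a)$, this takes time $n^{o(1)}$. The matrices $\mathbf Y_1=\dots=\mathbf Y_R=(\mathbf V'_1)^*\mathbf V'_2$ satisfy (3) for narrow sets, because the left side is at most $\|\mathbf P_{E_1}\mathbf Y_r^*\mathbf P_{E_1}\|$. Proposition 1 gives an $(R,\sigma_2(R)(\log n)^{-a})$-system, with slot length and running time $n^{O(1)}$.

*Round 3.* Let $D$ be a power of two within a factor of two of $(\log n)^{1/5}$. Lemma 6 provides $\tau$ and the matrices $\mathbf Y_r$ in time $n^{O(1)}$. Use the sampler of Lemma 2(b) with $t=5a+2$. Then $K=n^{2t+1}$, and for large $n$,

$$D\kappa/K=O\big((\log n)^{-a-1/5}\big)\le\sigma_2(L)(\log K)^{-a}.$$

Round 2, applied with $L$ bases and $K$ slots, therefore provides $\mathbf T_1,\dots,\mathbf T_L$. Proposition 1 gives an $(R,\tau/2)$-system with slot length and running time $n^{O(1)}$. ■

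### D. Arbitrary supports

For supports without structure we only need a bound on average over a constant number of bases.

**Lemma 7:** Fix $\theta>0$ and an integer $J\ge1$. There are $\rho>0$ and a power of two $L$ with the following property. For every large power of two $q$ there are explicit unitary matrices $\mathbf X_1,\dots,\mathbf X_L$ on $(\mathbb C^q)^{\otimes J}\otimes\mathbb C^h$, with $h\le q^{11}$, such that

$$\frac1L\sum_{i=1}^L\mathbf X_i\mathbf P_B\mathbf X_i^*\preceq\theta\mathbf I\quad\text{for all }B\subset[q]^J\text{ with }|B|\le\rho q^J. \tag{7}$$

*Proof:* Choose a power of two $R\ge\max\{2,4J/\theta\}$, and let $\tau<1$ be the density that Proposition 2 gives for $R$. Take the sampler of Lemma 2(a) with values in $\mathbb F_q$, an $(R,\tau)$-system $\mathbf V_j$ on $D$ slots of length $b=D^{O(1)}$, and $R$ mutually unbiased bases of $\mathbb C^K$. Put $\Pi^i_\Omega=\mathbf M_i\mathbf P_\Omega\mathbf M_i^*$ and $h=DbK\le q^{11}$. With $\mathbf S_\alpha:(p,u)\mapsto(p+g_\alpha(u),u)$, define on $\mathbb C^q\otimes\mathbb C^h$

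$$\mathbf W_{(i,j)}=\mathbf V_j\sum_\alpha\mathbf S_\alpha\otimes\Pi^i_\alpha,\qquad i,j\in[R].$$

Let $|A|\le\tau q/2$, and let $\Omega$ be the set of at most $q^3$ seeds that violate (2). Then

$$\mathbf W_{(i,j)}\mathbf P_A\mathbf W_{(i,j)}^*=\sum_{p,\alpha}\mathbf P_p\otimes\mathbf V_j\mathbf P_{\{u:\,p+g_\alpha(u)\in A\}}\mathbf V_j^*\otimes\Pi^i_\alpha.$$

By Lemma 5, the average over $j$ is at most $(2/R)\mathbf I+\Pi^i_\Omega$. Since $q^3\le\sqrt K/R$, the same lemma applies to the average over $i$. Thus

$$\frac1{R^2}\sum_{w\in[R]^2}\mathbf W_w\mathbf P_A\mathbf W_w^*\preceq\frac4R\,\mathbf I\preceq\frac\theta J\,\mathbf I. \tag{8}$$

Let $\mathbf W^{(l)}_w$ act on the $l$-th factor $\mathbb C^q$ and on the common factor $\mathbb C^h$. The matrices $\mathbf X_i$ are the $L=R^{2J}$ products $\mathbf W^{(1)}_{w_1}\cdots\mathbf W^{(J)}_{w_J}$, and $\rho=(\tau/2)^J$.

To verify (7), we use the block decomposition familiar from extractor theory [20]. For a prefix $\pi$, let $\nu(\pi)$ be the number of elements of $B$ that begin with $\pi$. If $\nu(\pi)>0$, let $A(\pi)$ be the set of digits $p$ with $\nu(\pi p)\ge2\nu(\pi)/(\tau q)$. Otherwise let $A(\pi)=\emptyset$. Then $|A(\pi)|\le\tau q/2$.

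Every $(p_1,\dots,p_J)\in B$ satisfies $p_l\in A(p_1\cdots p_{l-1})$ for some $l$. If not, multiplying the $J$ opposite inequalities would give $|B|>(\tau q/2)^J$. Therefore

$$\mathbf P_B\preceq\sum_{l=1}^J\ \sum_{\pi\in[q]^{l-1}}\mathbf P_\pi\otimes\mathbf P_{A(\pi)}.$$

The $l$-th term commutes with $\mathbf W^{(l')}_w$ for $l'>l$. Conjugating it by $\mathbf W^{(l)}_{w_l}$ and averaging over $w_l$ gives at most $(\theta/J)\mathbf I$, by (8). Conjugation by the remaining factors preserves this bound. Summing over $l$ proves (7). ■

The next lemma lets us keep the entries of the final matrix small.

**Lemma 8:** Fix $L$ and a rational $\eta>0$. Let $\mathbf X_1,\dots,\mathbf X_L$ be unitary $k\times k$ matrices, where $k$ is a large power of two. One can find in polynomial time a unitary matrix $\Xi$ such that every entry of every $\mathbf X_i^*\Xi\mathbf X_j$ has modulus at most $k^{-1/2+\eta}$.

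*Proof:* Fix an integer $t>1/\eta$. Let $\Xi=\mathbf D\mathbf H_k\mathbf D'$, where $\mathbf D$ and $\mathbf D'$ are independent diagonal matrices of $2t$-wise independent uniform signs. For unit vectors $\mathbf x,\mathbf y$, Khintchine's inequality and Jensen's inequality give

$$\mathbb E|\langle\mathbf y,\Xi\mathbf x\rangle|^{2t}\le C_t\sum_l|\mathbf y(l)|^2\,\mathbb E|(\mathbf H_k\mathbf D'\mathbf x)(l)|^{2t}\le C_t^2k^{-t}.$$

So the probability that one of the $L^2k^2$ entries is too large is $O(k^{2-2t\eta})$, which is less than one. The signs can be drawn from an explicit sample space of size $k^{O(t)}$ [21], and we test all its points. ■

### E. The matrix

Fix $\delta,\varepsilon\in(0,1)$. We may decrease them and assume that they are rational. Apply Lemma 7 with

$$J=\lceil100/\varepsilon\rceil,\qquad\theta=\delta^2/32.$$

By repeating its matrices we may assume $L\ge4/\delta^2$. Let $\sigma$ and $C$ be the constants of Proposition 2 for $R=2L$.

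Let $m$ be a large power of two. Let $q$ be the largest power of two with $q^{J+12}\le m$, and let $n$ be the largest power of two with $Ln^{C+1}\le q$. Then, for a constant $c'>0$,

$$q^J\ge2^{-J}m^{1-\varepsilon/8},\qquad n\ge m^{c'}. \tag{9}$$

Take a $(2L,\sigma)$-system $\mathbf V_1,\dots,\mathbf V_{2L}$ on $\mathcal A=\mathbb C^n\otimes\mathbb C^d$. Take the matrices $\mathbf X_i$ of Lemma 7 on $\mathcal B=(\mathbb C^q)^{\otimes J}\otimes\mathbb C^h$, and the matrix $\Xi$ of Lemma 8 with $\eta=\varepsilon/8$.

The dimension of $\mathcal A\otimes\mathcal B\otimes\mathbb C^L$ is a power of two and at most $q^{J+12}$. We may therefore write $\mathbb C^m=\mathcal A\otimes\mathcal B\otimes\mathbb C^L\otimes\mathbb C^f$. We order the coordinates lexicographically, so that each of the $n$ slots becomes an interval of length $m/n$. Define

$$\mathbf U=\sum_{i,j=1}^L(\mathbf H_L)_{ij}\;\mathbf V_i^*\mathbf V_{L+j}\otimes\mathbf X_i^*\Xi\mathbf X_j\otimes\mathbf e_i\mathbf e_j^*\otimes\mathbf I_f. \tag{10}$$

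This matrix is the product of $\bigoplus_i(\mathbf V_i\otimes\mathbf X_i)^*$, $\Xi\otimes\mathbf H_L$ and $\bigoplus_j\mathbf V_{L+j}\otimes\mathbf X_j$. Hence it is unitary, and it is computed in time $m^{O(1)}$. Our sensing matrix is $\Phi=[\mathbf I_m\mid\mathbf U]$.

## IV. RIP RESULTS FOR PARTIALLY STRUCTURED SUPPORTS

Let $\Gamma_{c,\varepsilon}$ consist of the supports $(A_0\cup A_1,\,B_0\cup B_1)$ in which $A_0$ and $B_0$ are $c$-burst sets, and $A_1,B_1\subset[m]$ are arbitrary sets with

$$\max\{|A_1|,\ |B_1|,\ |A_1||B_1|\}\le m^{1-\varepsilon}.$$

**Theorem 9:** *For all $\delta,\varepsilon\in(0,1)$ there is $c>0$ such that, for every sufficiently large power of two $m$, the explicit matrix $\Phi=[\mathbf I_m\mid\mathbf U]$ of Section III has the $(\Gamma_{c,\varepsilon},\delta)$-RIP.*

*Remark:* The Legendre matrix $\mathbf U'$ of [1] cannot be used here, even for a single burst. For every $r$, all large primes $m$ have $2r+1$ consecutive quadratic residues [22]. Let $\mathbf x$ be the normalized indicator of an interval $A$ of length $\ell=\lfloor cm\rfloor$, modulated to the center of such a run. Its Fourier energy outside the run is at most $m/(2\ell r)$. Since $\mathbf U'$ multiplies the frequencies in the run by one, $\langle\mathbf x,\mathbf U'\mathbf x\rangle\ge1-m/(\ell r)$. So $\|\mathbf U'_{A,A}\|\to1$ for every fixed $c>0$.

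*Proof (Theorem 9):* We have

$$\|\mathbf x'+\mathbf U\mathbf x''\|^2=\|\mathbf x'\|^2+\|\mathbf x''\|^2+2\operatorname{Re}\langle\mathbf x',\mathbf U\mathbf x''\rangle.$$

It therefore suffices to show that $\|\mathbf U_{A_0\cup A_1,\,B_0\cup B_1}\|\le\delta$. We may assume that both unions are disjoint, and we bound each of the four resulting submatrices by $\delta/4$.

Put $c=\min\{\sigma/4,c'/2\}$. A $c$-burst set meets at most $cn+2m^c$ slots. By (9), for large $m$ there is a set $S\subset[n]$ of at most $\sigma n$ slots that covers $A_0\cup B_0$.

*Two burst sets.* By Definition 3, each of the $L\times L$ blocks of $\mathbf P_S\mathbf U\mathbf P_S$ in (10) has norm at most $L^{-1/2}/(2L)$. Hence

$$\|\mathbf U_{A_0,B_0}\|\le\frac1{2\sqrt L}\le\frac\delta4.$$

*An arbitrary set and a burst set.* Let $\bar A\subset[q]^J$ be the image of $A_1$ under the map that keeps only the $J$ digits belonging to $(\mathbb C^q)^{\otimes J}$. Then $\mathbf P_{A_1}\preceq\mathbf P_{\bar A}$, and $|\bar A|\le m^{1-\varepsilon}\le\rho q^J$ by (9).

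Let $\mathbf x=\sum_j\mathbf x_j\otimes\mathbf e_j$ satisfy $\mathbf x=\mathbf P_S\mathbf x$, and put $\mathbf z_j=\Xi\mathbf X_j\mathbf x_j$. Operators on $\mathcal A$ commute with operators on $\mathcal B$. The $i$-th component of $\mathbf P_{\bar A}\mathbf U\mathbf x$ is therefore

$$\mathbf V_i^*\sum_j\mathbf V_{L+j}\mathbf P_S\Big[(\mathbf H_L)_{ij}\,\mathbf P_{\bar A}\mathbf X_i^*\mathbf z_j\Big].$$

Apply Lemma 5 to the sum over $j$, and then (7) to the sum over $i$. This gives

$$\|\mathbf P_{\bar A}\mathbf U\mathbf x\|^2\le\frac2L\sum_j\sum_i\|\mathbf P_{\bar A}\mathbf X_i^*\mathbf z_j\|^2\le2\theta\sum_j\|\mathbf z_j\|^2=\frac{\delta^2}{16}\|\mathbf x\|^2.$$

Thus $\|\mathbf U_{A_1,B_0}\|\le\delta/4$. The adjoint $\mathbf U^*$ also has the form (10), with the two halves of the system exchanged and $\Xi$ replaced by $\Xi^*$. The same argument gives $\|\mathbf U_{A_0,B_1}\|\le\delta/4$.

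*Two arbitrary sets.* By Lemma 8 and (9), every entry of $\mathbf U$ has modulus $O(m^{-1/2+3\varepsilon/16})$. Then (1) gives $\|\mathbf U_{A_1,B_1}\|=O(m^{-5\varepsilon/16})$, which is at most $\delta/4$ for large $m$. ■

For block supports alone, any fixed number of bases is possible.

**Theorem 10:** *For every integer $R\ge2$ and every $\delta\in(0,1)$ there are $\sigma>0$ and $C$ with the following property. For every power of two $n$ one can compute, in time $n^{O(1)}$, unitary matrices $\mathbf V_1,\dots,\mathbf V_R$ of size $nd$, with $d\le n^C$, such that $[\mathbf V_1\mid\cdots\mid\mathbf V_R]$ has isometry constant at most $\delta$ on all vectors supported on at most $\sigma n$ of its $Rn$ blocks of length $d$.*

*Proof:* Apply Proposition 2 with $R'=\lceil R/\delta\rceil$ bases and keep $R$ of them. Let $A\subset[n]$ contain the slot indices of all active blocks. The Gram matrix restricted to these slots has identity blocks on the diagonal, and its other blocks have norm at most $1/R'$. It therefore differs from the identity by at most $(R-1)/R'\le\delta$ in norm. ■

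The number of active blocks is optimal up to the constant $\sigma$, since the columns of any $n+1$ blocks are linearly dependent.

## V. APPLICATION: TIME-DIVISION MULTIPLE-ACCESS

In the multiple-access model of [1], a user transmits $\mathbf U\mathbf s$ for a sparse message $\mathbf s$, and the base station receives

$$\mathbf y=\mathbf n+\mathbf U\mathbf s+\mathbf w.$$

Here $\mathbf n$ is interference from other users, and we have added a noise term $\mathbf w$. In [1] the interference has to be very sparse. Theorem 9 allows it to occupy a constant fraction of the frame, at unknown times and with arbitrary power.

Take $\delta=1/4$ in Theorem 9. Divide the frame into $n_0\le m^c$ equal time slots, where $n_0$ is a power of two. Put $k=\lfloor cn_0/3\rfloor$ and $s=\lfloor m^{1-\varepsilon}/3\rfloor$. Let $\Lambda$ be the set of vectors $\mathbf x=(\mathbf n,\mathbf s)$ in which $\mathbf n$ occupies at most $k$ time slots and $\mathbf s$ has at most $s$ nonzero entries.

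A nearest point $\mathcal T(\mathbf z)\in\Lambda$ to a vector $\mathbf z$ is obtained by keeping the $k$ slots of largest norm in its first half and the $s$ entries of largest modulus in its second half. We use model-based iterative hard thresholding and its standard analysis [23]:

$$\mathbf x^0=0,\qquad\mathbf x^{l+1}=\mathcal T\big(\mathbf x^l+\Phi^*(\mathbf y-\Phi\mathbf x^l)\big).$$

**Corollary 11:** For every $\mathbf x\in\Lambda$ and every $\mathbf w$, we have $\|\mathbf x^l-\mathbf x\|\le2^{-l}\|\mathbf x\|+6\|\mathbf w\|$.

*Proof:* Let $\mathbf z$ be the argument of $\mathcal T$, and let $S$ be the union of the supports of $\mathbf x$, $\mathbf x^l$ and $\mathbf x^{l+1}$. Then $S$ is contained in a member of $\Gamma_{c,\varepsilon}$. Since $\mathbf x^{l+1}$ is a nearest point, $\|\mathbf x^{l+1}-\mathbf z_S\|\le\|\mathbf x-\mathbf z_S\|$. Moreover,

$$\mathbf z_S-\mathbf x=(\mathbf I-\Phi_S^*\Phi_S)(\mathbf x^l-\mathbf x)+\Phi_S^*\mathbf w.$$

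Theorem 9 and $\|\Phi\|=\sqrt2$ now give $\|\mathbf x^{l+1}-\mathbf x\|\le\frac12\|\mathbf x^l-\mathbf x\|+2\sqrt2\,\|\mathbf w\|$. The claim follows by induction. ■

## VI. CONCLUSION & OUTLOOK

A deterministic pair of orthonormal bases can separate a $c$-burst set from an arbitrary support of size $m^{1-\varepsilon}$, and no conjecture on character sums is needed for this. The proof uses the structure in two places. Proposition 1 stores its seeds in the coordinates inside a slot, which requires long slots. In the proof of Theorem 9, the projection onto a set of slots commutes with every operator on $\mathcal B$. Neither argument applies when both supports are scattered, so the following question from [1] is not settled here.

**Problem 1:** For fixed $\delta,\varepsilon>0$, construct explicit unitary $m\times m$ matrices with $\|\mathbf U_{A,B}\|\le\delta$ for all sets $A,B$ of size at most $m^{1-\varepsilon}$.

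It would suffice to prove Proposition 2 with slot length at most $n^\gamma$ for every fixed $\gamma>0$, because any $\sigma n$ coordinates lie in at most $\sigma n$ slots.
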